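\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,booktabs,enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\point}{\mathbf{x}}
\newcommand{\state}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Doubly Stochastic Mean-Shift Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doubly Stochastic Mean-Shift (DSMS) repeatedly moves a random data point to a weighted mean of its neighbors, taken within a random bandwidth. Trigano, Sepulcre and Lapidot proved that it almost surely splits the sample into fixed, separated clusters whose diameters vanish. We derive this theorem from one elementary inequality for a weighted sum of the diameters of all subsets of the sample. This sum does not depend on the kernel or the bandwidth, and its expected decrease bounds the length of the next move. Hence every point converges, and the clusters are the groups of points with a common limit. The complete proof takes about a page and uses no gradient, stopping time, compactness argument or martingale convergence theorem. It applies to every non-anticipating bandwidth rule that stays bounded away from zero.
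\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Mean-shift~\cite{FH} and blurring mean-shift~\cite{Cheng} cluster a sample by moving points to local weighted averages. In the Stochastic Mean-Shift (SMS) of Lapidot, Sepulcre and Trigano~\cite{SMS}, a single randomly drawn point moves at each step. In Doubly Stochastic Mean-Shift (DSMS), due to Trigano, Sepulcre and Lapidot~\cite{DSMS}, the bandwidth is random as well. Their main result \cite[Theorem~2]{DSMS} is that, almost surely, the sample ends up divided into fixed clusters which shrink and stay apart.

The proof in~\cite{DSMS} views the algorithm as a gradient ascent on a kernel energy. Two features of this approach account for most of its length. First, the energy changes whenever the bandwidth does. Second, its increments control only the \emph{squares} of the step lengths. This does not show that the points converge, so the clusters must be recovered indirectly from the gradient.

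Related results exist in the theory of consensus, since SMS with flat weights is the asynchronous form of the Hegselmann--Krause model~\cite{HK}. For a fixed radius, that model was analyzed by an energy method in~\cite{EB,Ber}. A different method, based on geometrically weighted sums of sorted coordinates, was used by Hendrickx and Tsitsiklis~\cite{HT} in continuous time, by Bolouki and Malham\'e~\cite{BM} in discrete time, and by Touri and Langbort~\cite{TL} for random dynamics. The last of these is the closest to our work. Although this is not noted in~\cite{DSMS}, the clustering theorem, and even the convergence of the points, can be deduced from \cite[Theorem~1]{TL}. The difficulty then lies in the proof of that theorem, which has to control how the order of the points changes during a random step.

This paper keeps the geometric weights and dispenses with the order. We add up the diameters of all subsets of the $n$ points, giving weight $n^s$ to each subset of size $s$. This function is convex, and its variation when one point jumps onto another is given by an exact two-line formula. The theorem follows directly from these two facts. We have not seen this function or this formula in earlier work.

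Section~\ref{sec:dsms} describes the algorithm, section~\ref{sec:theory} states the inequality and the theorem, and section~\ref{sec:comparison} compares the argument with its predecessors. The two proofs form the appendix and rely on none of the works cited.

\section{Doubly Stochastic mean-shift}
\label{sec:dsms}

We work in the setting of~\cite{DSMS}. The recurring symbols are listed in Table~\ref{tab:notations}.

\begin{table}[ht]
\centering
\caption{Notations}
\label{tab:notations}
\begin{tabular}{ll}
\toprule
Symbol & Meaning \\
\midrule
$[n]$ \,;\, $|S|$ \,;\, $S+i$ & $\{1,\ldots,n\}$ \,;\, size of a set $S$ \,;\, $S\cup\{i\}$ \\
$\state=[\point_i]_{i\in[n]}$ & a state: $n$ points of the Euclidean space $\re^d$ \\
$\state^{(k)}$, $i_k$, $h_{k+1}$ & state, index and bandwidth used at step $k\ge 0$ \\
$p_{ij}$ & weight of $\point_j$ in the update of $\point_i$ \\
$\state^{[i]}$ & the state $\state$ after the update of $\point_i$ \\
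$D_{\state}(S)$ & $\max_{i,j\in S}\|\point_i-\point_j\|$, with $D_{\state}(\emptyset)=0$ \\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
A \emph{profile} is a convex $C^1$ function $\kappa:[0,1]\to[0,\infty)$ with $\kappa'<0$ on $[0,1)$. Its \emph{radial weight} is $g(r)=-\kappa'(r^2)$ for $0\le r<1$, and $g(r)=0$ for $r\ge1$.
\end{definition}

The weight function of~\cite{DSMS} is thus $G(\mathbf u)=g(\|\mathbf u\|)$. We need just one consequence of the definition:
\begin{enumerate}
\item[(W)] $g:[0,\infty)\to[0,\infty)$ is non-increasing, and positive on $[0,1)$.
\end{enumerate}

\subsection{The mean-shift update}

Given a state $\state$ and a bandwidth $h>0$, updating the $i^{th}$ point means replacing $\point_i$ by
\begin{equation}\label{eq:update}
\sum_{j\in[n]}p_{ij}\,\point_j,
\qquad\text{where}\quad
p_{ij}=\frac{g(\|\point_i-\point_j\|/h)}{\sum_{l\in[n]}g(\|\point_i-\point_l\|/h)}.
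\end{equation}
The other points stay in place, and the resulting state is denoted by $\state^{[i]}$. Note that $\sum_j p_{ij}=1$. The numerator of $p_{ij}$ is symmetric in $i$ and $j$. By (W) its denominator, which includes the term $l=i$, lies between $g(0)$ and $n\,g(0)$. Therefore
\begin{equation}\label{eq:weights}
p_{ji}\;\le\;\frac{g(\|\point_i-\point_j\|/h)}{g(0)}\;\le\;n\,p_{ij}.
\end{equation}

\subsection{Random indices and bandwidths}

Fix an initial state $\state^{(0)}$, bounds $0<h_{\min}<h_{\max}$, a value $h_0\in[h_{\min},h_{\max}]$ and a non-negative sequence $\nu_k\to0$. Step $k$ of DSMS has two parts.
\begin{enumerate}
\item Set $h_{k+1}=h_k/\sqrt{\alpha_k}$, where $\alpha_k$ is drawn uniformly from $[1-\delta_k,1+\delta_k]$ and
\[
\delta_k=\min\bigl\{\nu_k,\ (h_k/h_{\min})^2-1,\ 1-(h_k/h_{\max})^2\bigr\}.
\]
\item Draw $i_k$ uniformly from $[n]$, independently of the bandwidths and of the earlier indices. Obtain $\state^{(k+1)}$ from $\state^{(k)}$ by updating the point $i_k$ with bandwidth $h_{k+1}$.
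\end{enumerate}
Since $(h_k/h_{\max})^2\le\alpha_k\le(h_k/h_{\min})^2$, the bandwidths remain in $[h_{\min},h_{\max}]$. Again we need just one consequence:
\begin{enumerate}
\item[(B)] for every $k$ we have $h_{k+1}\ge h_{\min}$, and $i_k$ is uniform on $[n]$ conditionally on $\mathcal F_k=\sigma(i_0,\ldots,i_{k-1},h_0,\ldots,h_{k+1})$.
\end{enumerate}

\section{Theoretical results}
\label{sec:theory}

From here on, (W) and (B) are the only assumptions on the weights and on the random draws.

\subsection{Supermartingale property of DSMS}

For a state $\state$ and a bandwidth $h$, let
\begin{equation}\label{eq:VQ}
V(\state)=\sum_{S\subseteq[n]}n^{|S|}\,D_{\state}(S),
\qquad
Q_h(\state)=\sum_{i,j\in[n]}p_{ij}\,\|\point_i-\point_j\|.
\end{equation}
Both quantities are non-negative. Each diameter is a maximum of convex functions of $\state$, so $V$ is convex.

\begin{proposition}\label{prop:drift}
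For every state $\state$ and every bandwidth $h>0$,
\[
\frac1n\sum_{i\in[n]}V(\state^{[i]})\;\le\;V(\state)-Q_h(\state).
\]
\end{proposition}

The weights $n^{|S|}$ have a simple explanation. The pull of $\point_j$ on $\point_i$ may widen a set that contains $i$ but not $j$. The reverse pull then narrows the same set with $j$ added. By \eqref{eq:weights} the reverse pull is at most $n$ times weaker, and the larger set counts $n$ times more.

Because $V$ does not involve $h$, the proposition makes $V(\state^{(k)})$ a supermartingale under any rule satisfying (B).

\subsection{Clustering and convergence results for DSMS}

Summing Proposition~\ref{prop:drift} over the steps leads to the theorem below. Its second paragraph is the conclusion of \cite[Theorem~2]{DSMS}.

\begin{theorem}\label{thm:main}
For every initial state $\state^{(0)}\in\re^{dn}$, the following holds almost surely. Each sequence $(\point_i^{(k)})_k$ converges to a limit $\point_i^*$, and any two distinct limits are at distance at least $h_{\min}$.

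Let $J_1,\ldots,J_M$ be the partition of $[n]$ into classes of indices with the same limit. For every $\tau\in(0,h_{\min}/2)$ there is $K\in\mathbb N$ such that, for all $k\ge K$:
\begin{enumerate}[label=\arabic*$)$]
\item $\|\point_i^{(k)}-\point_j^{(k)}\|<\tau$ whenever $i$ and $j$ are in the same class;
\item $\|\point_i^{(k)}-\point_j^{(k)}\|>h_{\min}-\tau$ whenever $i$ and $j$ are in different classes.
\end{enumerate}
The diameter of each cluster $\{\point_i^{(k)}: i\in J_l\}$ tends to $0$ as $k\to\infty$.
\end{theorem}

\begin{remark}
The law of $\alpha_k$, the condition $\nu_k\to0$ and the bound $h_{\max}$ play no role. The bandwidths may, for instance, be drawn independently, or computed from the current state before $i_k$ is drawn. A constant bandwidth gives the almost sure convergence of SMS, which~\cite{SMS} establishes for samples of diameter less than the bandwidth. Since $g$ need not be continuous, the Epanechnikov profile $\kappa(t)=1-t$ is covered too.
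\end{remark}

\subsection{Practical convergence diagnosis}

The proof shows that the lengths of the moves are almost surely summable. A rule that halts once the latest move of every point is below a fixed positive threshold therefore terminates almost surely. We do not obtain a useful running time. The bound on the expected total length is $V(\state^{(0)})$, which can be of order $(n+1)^n$ times the diameter of the sample, and, as in~\cite{DSMS}, no bound on $K$ is given. For flat weights and a fixed bandwidth, the energy method does yield polynomial bounds on the expected time to approximate stability~\cite{EB,Ber}.

\section{Comparison with earlier proofs}
\label{sec:comparison}

\subsection{The kernel energy}

The argument of~\cite{DSMS} has five stages.
\begin{enumerate}[label=(\roman*)]
\item An ascent inequality from~\cite{SMS}, with Jensen's inequality for the law of $\alpha_k$, shows that the energy is a submartingale.
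\item Doob's theorem, uniform continuity and $\nu_k\to0$ show that the selected partial gradient tends to zero.
\item A lemma on stopping times extends this to the full gradient.
\item Compactness and the description of critical points in~\cite{YT} exclude intermediate distances.
\item A bound on the step length shows that points eventually stop changing clusters.
\end{enumerate}
Here Proposition~\ref{prop:drift} and a telescoping sum replace (i)--(iii). The terms of $Q_h$ are non-negative and cannot cancel as those of a gradient can, so (iv) reduces to looking at one term. They are also linear in the distances, which gives convergence and makes (v) unnecessary. Averaging the energy gain over the index, as in~\cite{EB,Ber}, would shorten (ii) and (iii), but would still leave (i), a form of (iv), and (v).

\subsection{Sorted coordinates}

By \eqref{eq:weights} and (B), the random averaging matrices of DSMS have diagonal entries at least $1/n$ and are balanced in the sense of Touri and Langbort, so \cite[Theorem~1]{TL} applies to each coordinate. Its proof first establishes a reciprocity property for random sequences of index sets, through a case analysis on the probability space. It then applies Doob's theorem to a family of weighted sums of the sorted coordinates. Finally it passes from the sorted values back to the labeled ones. None of these steps is needed here.

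Our proof nevertheless owes two ideas to this line of work, both found in~\cite{HT}. One is that geometric weights absorb a bounded asymmetry between two opposite influences. The other is that the weighted distances making up $Q_h$ should be summable over time. Indeed, for $d=1$ and sorted points $z_1\le\cdots\le z_n$,
\[
V(\state)=n\sum_{r=1}^n\bigl((n+1)^{r-1}-(n+1)^{n-r}\bigr)z_r ,
\]
a difference of two sums of the kind used there. Chazelle~\cite{Chazelle} likewise gives geometric weights to the intervals between sorted points on a line. Summing over all subsets makes convexity evident, works in any dimension, and leaves no order to keep track of.

\section{Conclusion}

The DSMS clustering theorem follows from the convexity of the diameter, the inequality $p_{ji}\le n\,p_{ij}$, and the positivity of the weights at distances below $h_{\min}$. The same proof shows that the points converge, and it covers data-dependent bandwidth rules of the sort proposed for future study in~\cite{DSMS}, provided they satisfy (B).

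\appendix

\section{Proof of Proposition \ref{prop:drift}}

Write $D=D_{\state}$. Let $\state^{i\to j}$ be the state obtained from $\state$ by replacing $\point_i$ with $\point_j$ (the move of the voter model~\cite{HL}), so that $\state^{i\to i}=\state$. By \eqref{eq:update} we have $\state^{[i]}=\sum_jp_{ij}\,\state^{i\to j}$. The convexity of $V$ gives
\begin{equation}\label{eq:convex}
V(\state^{[i]})-V(\state)\le\sum_{j\ne i}p_{ij}\bigl(V(\state^{i\to j})-V(\state)\bigr).
\end{equation}

For $i\ne j$, let $T$ range over the subsets of $[n]\setminus\{i,j\}$, and put
\[
R_{ij}=\sum_T n^{|T|+1}\bigl(D(T+i+j)-D(T+j)\bigr).
\]
Every term is non-negative, and the term $T=\emptyset$ shows that $R_{ij}\ge n\|\point_i-\point_j\|$.

Replacing $\point_i$ with $\point_j$ affects only the sets $T+i$ and $T+i+j$, and gives both of them the diameter $D(T+j)$. Hence
\begin{align*}
V(\state^{i\to j})-V(\state)
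&=\sum_T n^{|T|+1}\bigl(D(T+j)-D(T+i)\bigr)\\
&\qquad+\sum_T n^{|T|+2}\bigl(D(T+j)-D(T+i+j)\bigr)\\
&=(R_{ji}-R_{ij})-nR_{ij}.
\end{align*}
Insert this in \eqref{eq:convex}, sum over $i$, and exchange the names $i$ and $j$ in the terms $p_{ij}R_{ji}$. Since $p_{ji}\le n\,p_{ij}$ by \eqref{eq:weights}, we get
\begin{align*}
\sum_i\bigl(V(\state^{[i]})-V(\state)\bigr)
&\le\sum_i\sum_{j\ne i}(p_{ji}-n\,p_{ij}-p_{ij})\,R_{ij}\\
&\le-\sum_i\sum_{j\ne i}p_{ij}R_{ij}\;\le\;-n\,Q_h(\state).
\end{align*}
Dividing by $n$ ends the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

Let $q_k=Q_{h_{k+1}}(\state^{(k)})$. Both $\state^{(k)}$ and $h_{k+1}$ are $\mathcal F_k$-measurable, so (B) and Proposition~\ref{prop:drift} give
\[
\EE\bigl[V(\state^{(k+1)})\mid\mathcal F_k\bigr]+q_k\le V(\state^{(k)}).
\]
Take expectations and sum over $k$. As $V\ge0$, we obtain $\EE\sum_kq_k\le V(\state^{(0)})$. Thus $\sum_kq_k<\infty$ almost surely, and we fix an outcome for which this holds.

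By \eqref{eq:update}, an updated point $\point_i$ moves by $\sum_jp_{ij}(\point_j-\point_i)$. So no point moves by more than $q_k$ at step $k$, and each sequence $(\point_i^{(k)})_k$ converges to some $\point_i^*$.

Suppose that $0<\|\point_i^*-\point_j^*\|<h_{\min}$ for some $i,j$. Then there are $0<a<b<h_{\min}$ with $a\le\|\point_i^{(k)}-\point_j^{(k)}\|\le b$ for all large $k$. Keep only the term $(i,j)$ of $q_k$. By \eqref{eq:weights}, (W) and $h_{k+1}\ge h_{\min}$,
\[
q_k\ge\frac{a\,g(b/h_{\min})}{n\,g(0)}>0\qquad\text{for all large }k,
\]
which contradicts $\sum_kq_k<\infty$.

Each of the finitely many distances $\|\point_i^{(k)}-\point_j^{(k)}\|$ therefore tends to $0$ if $i$ and $j$ are in the same class, and to a limit of at least $h_{\min}$ otherwise. This gives $1)$, $2)$ and the statement on diameters. \hfill$\square$

\end{document}
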